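# Tight Bounds on the Size of Information States in Robust POMDPs with a Monitoring Nature

Claude

*Autonomous unpublished manuscript*

A decision-maker who observes a system imperfectly, and is unsure of its transition probabilities, must decide what to remember about the past. We study this question for rectangular Robust Partially Observable Markov Decision Processes (RPOMDPs) in which the adversary sees the decision-maker's past actions and observations, but need not see the state. We first show that the information state proposed by Rasouli and Saghafian (2018) does not always support an optimal policy, and give one that does. We then determine the worst-case number of bits in an $\varepsilon$-optimal information state, up to factors depending only on the number $n\ge2$ of states, when utilities may depend on the adversary's move. Suppose the horizon is $T\ge3$, an action-observation pair takes $\kappa\ge2$ bits, and the current state affects the expected remaining utility by at most $D$. Once $Q=DT/\varepsilon$ exceeds a constant depending on $n$, the answer is
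$$\min\big\{\kappa T,\ (\kappa Q)^{(n-1)/(n+1)},\ Q^{(n-1)/2}\big\}.$$
We also show that for $n\ge4$ and fixed $\varepsilon<1/2$, at least order $T^{(n-3)/(n+1)}$ bits can be necessary even when the only utility is a terminal reward of zero or one.

*Key words:* Robust dynamic decision-making; Ambiguity; Information state; Finite memory; Metric entropy.

## 1. Introduction

An information state is a recursively updated summary of the past on which good decisions can be based. In a Partially Observable Markov Decision Process (POMDP), the belief over hidden states plays this role. In an RPOMDP, an adversary ("nature") selects the transition distributions. The decision-maker ("DM") generally does not see her selections, and so he cannot form a single belief.

The central result of Rasouli and Saghafian (2018, Theorems 6 and 7) addresses this difficulty. It proposes as an information state the set of possible beliefs, each paired with the expected reward accumulated in reaching it, and builds a dynamic program on that set. The aim is a summary whose size does not grow with time. This raises three questions: whether that summary suffices, how far a sufficient summary can be compressed, and whether a time-invariant size is attainable. We answer them for a *monitoring* nature, meaning one who sees the DM's past actions and observations. She may also receive private signals about the state.

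First, the proposed summary does not always suffice (Example 1). A valid replacement is a concave function that records what the DM must guarantee against each belief nature might hold (Theorem 1).

Second, we find the worst-case size of an $\varepsilon$-optimal information state (Theorem 3). This is our main result. The upper and lower bounds match in the horizon, the accuracy, the size of the action and observation sets, and the *span*, which measures how much the current state can affect future utility. For fixed $n$, with the other parameters also fixed, the size grows as $T^{(n-1)/(n+1)}$ bits. By comparison, $O(\log T)$ bits suffice if nature also sees the state. Hiding the state from the adversary can therefore increase exponentially the number of bits the DM needs. The lower bound uses utilities that depend on nature's move, and it applies to all summaries, including randomized ones.

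Third, a size independent of the horizon is attainable at any fixed accuracy under discounting, and we find its optimal exponent (Corollary 1). Without discounting it is unattainable, even with four states and a single terminal reward of zero or one (Theorem 4).

Section 2 discusses earlier work and Section 3 presents the model. Section 4 gives the dynamic program, and Section 5 compresses its state. Section 6 contains the main result, and Section 7 concludes. The proofs are collected in the appendix.

## 2. Literature

Rectangularity permits dynamic programming in fully observed robust problems (Iyengar 2005, Wiesemann et al. 2013). Under partial observation, Osogami (2015) and Nakao et al. (2021) develop recursions on a single belief, which is updated using the distribution that nature selected. Rasouli and Saghafian (2018) allow that selection to remain hidden. Bovy et al. (2024) show how assumptions on nature change the problem. They, and later Latha et al. (2026), relate RPOMDPs to partially observable stochastic games. General recursions for such games use distributions over private histories (Wiggers et al. 2016, Kartik and Nayyar 2019).

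Our dynamic program adapts established ideas. These are the value vectors of Smallwood and Sondik (1973), the promised payoffs of Abreu et al. (1990), and the dual games of De Meyer (1996). The closest antecedent is Horák et al. (2023), where the opponent sees the state and the uninformed player carries one promised value per state. Krale et al. (2025) evaluate a fixed RPOMDP policy through an equivalent Markov decision process, and our evaluation recursion is of that kind. We regard Theorem 1 as preparation for the size bounds.

Memory requirements have been studied for qualitative objectives in games by Chatterjee and Doyen (2014). For ordinary POMDPs, Subramanian et al. (2022) give sufficient conditions for an approximate summary to perform well. Kutay et al. (2026) give information-theoretic lower bounds and a quantization scheme for finite-memory controllers. We know of no earlier matching bounds on the size of near-optimal information states against a monitoring nature who need not see the state.

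Our upper bound uses the entropy estimate for convex functions of Bronshtein (1976). Our lower bounds use the quadratic scoring rule of Brier (1950) and the standard information bound for recalling a random coordinate of a string (see Ambainis et al. 2002).

## 3. The Model

Bold letters denote sets, and $\Delta(\mathbf X)$ is the set of distributions on $\mathbf X$. For vectors, $|\cdot|$ is the Euclidean norm.

### 3.1. RPOMDPs with a Monitoring Nature

There are periods $t=1,\dots,T$ and states $\mathbf S=\{1,\dots,n\}$, with $n\ge2$. The initial state has a known distribution $\pi_1$. The sets $\mathbf A$ of actions, $\mathbf Y$ of observations, and $\mathbf Z$ of nature's private signals are finite.

In period $t$, the DM chooses $a_t\in\mathbf A$ and nature simultaneously chooses a move $\gamma_t$ from a nonempty set $\mathbf\Gamma_t$. The DM earns a bounded utility $u_t(s_t,a_t,\gamma_t)$, which is not separately observed. Discount factors and terminal utilities are absorbed into $u_t$. Then $(y_t,z_t,s_{t+1})$ is drawn from $P_t(\cdot\mid s_t,a_t,\gamma_t)$. We write
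$$M_t^{a\gamma yz}(s,s')=P_t(y,z,s'\mid s,a,\gamma).$$

The ambiguity is rectangular, in that past moves do not restrict $\mathbf\Gamma_t$. A move may be a table specifying a distribution for each state and action. The model thus includes state-dependent ambiguity sets and a nature who responds to the current action.

**Definition 1 (Monitoring Nature).** Nature is *monitoring* if she observes $(a_t,y_t,z_t)$ at the end of each period $t$.

We assume a monitoring nature unless stated otherwise. A policy $\sigma$ of the DM maps each history in $\mathbf H_t=(\mathbf A\times\mathbf Y)^{t-1}$ to $\Delta(\mathbf A)$. A policy $\psi$ of nature maps her past observations to moves. Put
$$U(\sigma)=\inf_\psi E^{\sigma,\psi}\sum_{t=1}^T u_t(s_t,a_t,\gamma_t),\qquad V^*=\max_\sigma U(\sigma).$$
Randomization by nature cannot lower the infimum. The maximum exists because $U$ is an infimum of continuous functions on a compact set.

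### 3.2. Information States and Span

**Definition 2 ($\varepsilon$-Information State).** Consider a process $\theta_t$ taking values in finite sets $\mathbf\Theta_t$, with $\theta_1$ fixed and $\theta_{t+1}=f_t(\theta_t,a_t,y_t)$. It is an *$\varepsilon$-information state* if some policy of the form $a_t\sim\hat\sigma_t(\theta_t)$ has $U(\hat\sigma)\ge V^*-\varepsilon$. Its *size* is $\max_t\log_2|\mathbf\Theta_t|$ bits.

For $\varepsilon=0$, this is Definition 16 of Rasouli and Saghafian (2018) together with their properties (41) and (42). The maps may depend on the model and on time. Size counts only what is carried from one period to the next.

Our lower bounds hold for a larger class. An *$m$-bit controller* has $|\mathbf\Theta_t|\le2^m$ for all $t$, but its initial memory, actions, and updates may also depend on an arbitrary random seed. The seed is independent of the system, is hidden from nature, and costs no memory. The controller is *$\varepsilon$-optimal* if its worst-case expected utility is at least $V^*-\varepsilon$.

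A *continuation policy* at time $t$ is a policy for periods $t,\dots,T$ that uses only what is observed in those periods. For continuation policies $\sigma$ and $\psi$, let $\alpha_t^{\sigma,\psi}(s)$ be the expected utility over those periods when $s_t=s$.

**Definition 3 (Span).** The *span at time $t$* is
$$\sup_{\sigma,\psi,s,s'}\big|\alpha_t^{\sigma,\psi}(s)-\alpha_t^{\sigma,\psi}(s')\big|.$$
The *span* of the RPOMDP is the largest of these numbers.

For instance, the span is at most one if the only utility is a terminal reward in $[0,1]$.

### 3.3. The Insufficiency of Beliefs and Rewards-to-Reach

Theorem 6 of Rasouli and Saghafian (2018) uses the set of pairs (conditional state distribution, conditional expected past utility) generated by nature's possible past moves. The next example lies within their model and shows that the theorem fails for their maximin objective (13).

**Example 1 (Equal Statistics, Different Actions).** There are two periods. In the first, the state is known, the action has no effect, the utility is zero, and nature chooses $\gamma\in\{0,1\}$.

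- With probability $1/2$, the DM observes "exit" and the system enters a state $e_\gamma$, where every action pays $\gamma$.
- Otherwise he observes a fair bit $y$ and the state becomes $s_2=y+\gamma\pmod2$. He then earns one if his action equals $s_2$, and zero otherwise.

After either value of $y$, the set of pairs is $\{(\delta_0,0),(\delta_1,0)\}$, where $\delta_s$ is the point mass at $s$. A policy based on this set ignores $y$, and hence earns $1/4$ when $\gamma=0$. The policy $a_2=y$ earns $1/2$ under both moves. Attaching likelihoods to the pairs does not help, because each value of $y$ has probability $1/4$ under either move.

In this example the DM should guard against $\gamma=0$ because of what he would have earned on a branch that did not occur. Beliefs and past rewards do not record this.

## 4. Dynamic Programming

**Definition 4 (Guarantee Function).** The *guarantee function* of a continuation policy $\sigma$ at time $t$ is
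$$G_t^\sigma(\pi)=\inf_\psi\ \pi\cdot\alpha_t^{\sigma,\psi},\qquad \pi\in\mathbb R_+^n.$$

This function is concave and positively homogeneous. On $\Delta(\mathbf S)$, it is the utility that $\sigma$ secures when nature's belief is $\pi$. For $\lambda\in\Delta(\mathbf A)$ and a family $F=(F_{ay})$ of such functions, define
$$B_t[\lambda,F](\pi)=\inf_{\gamma\in\mathbf\Gamma_t}\sum_a\lambda(a)\Big\{\pi\cdot u_t(\cdot,a,\gamma)+\sum_{y,z}F_{ay}\big(\pi M_t^{a\gamma yz}\big)\Big\}.\tag{1}$$
Let $\mathbf G_{T+1}=\{0\}$. Let $\mathbf G_t$ consist of all $B_t[\lambda,F]$ with every $F_{ay}\in\mathbf G_{t+1}$.

**Theorem 1 (Dynamic Programming with Guarantee Functions).** *Consider an RPOMDP with a monitoring nature.*

*(i) If $\sigma$ draws its first action from $\lambda$ and continues with $\sigma_{ay}$ after $(a,y)$, then*
$$G_t^\sigma=B_t\big[\lambda,(G_{t+1}^{\sigma_{ay}})\big].$$
*Consequently, $\mathbf G_t$ is the set of guarantee functions at time $t$, and $V^*=\max_{G\in\mathbf G_1}G(\pi_1)$.*

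*(ii) For every $t$ and $G\in\mathbf G_t$, fix a representation $G=B_t[\lambda^G,F^G]$. Start from a maximizer $\theta_1$ in (i), draw $a_t\sim\lambda^{\theta_t}$, and set $\theta_{t+1}=F^{\theta_t}_{a_ty_t}$. This policy is optimal, so $\theta_t$ is a $0$-information state.*

## 5. Complexity Reduction

The number of reachable guarantee functions can be as large as the number of histories. To reduce it, the DM periodically replaces his history with a representative whose guarantee function is almost as high everywhere. Between replacements he records events exactly. Frequent replacement accumulates error, whereas infrequent replacement requires a long record.

**Theorem 2 (Periodic Compression).** *There is a constant $K_n$, depending only on $n$, with the following property. Consider an RPOMDP with a monitoring nature, $|\mathbf A||\mathbf Y|\le2^\kappa$, and span at most $D_t>0$ at each time $t$. For every integer $L\ge1$ and every $\rho>0$, it has an $\varepsilon$-information state with*
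$$\text{size}\le K_n\rho^{-(n-1)/2}+(L-1)\kappa,\qquad \varepsilon=\rho\sum_{j\ge1:\ 1+jL\le T}D_{1+jL}.$$

**Remark 1 (When Logarithmic Size Suffices).** Suppose $z_t$ reveals $s_{t+1}$. Then (1) evaluates continuation functions only at multiples of unit vectors, so representatives need to be accurate only at the vertices of $\Delta(\mathbf S)$. The same is true in a POMDP, where guarantee functions are linear. Rounding the $n-1$ differences between vertex values replaces $K_n\rho^{-(n-1)/2}$ by $(n-1)\log_2\lceil2/\rho\rceil$. With span at most $D$, taking $L=1$ gives $(n-1)\log_2\lceil2DT/\varepsilon\rceil$ bits.

## 6. The Size of an Information State

### 6.1. Matching Bounds

Our main result shows that periodic compression is optimal in the worst case, up to a constant factor.

**Theorem 3 (Size of an Information State).** *For every $n\ge2$ there are positive constants $c_n,C_n,Q_n$ such that the following holds. Let $T\ge3$ and $\kappa\ge2$ be integers, and let $D,\varepsilon>0$ satisfy $Q:=DT/\varepsilon\ge Q_n$. Put*
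$$\Phi=\min\Big\{\kappa T,\ (\kappa Q)^{\frac{n-1}{n+1}},\ Q^{\frac{n-1}{2}}\Big\}.$$
*Consider the RPOMDPs of Section 3.1 with a monitoring nature, $n$ states, horizon $T$, span at most $D$, and $|\mathbf A||\mathbf Y|\le2^\kappa$.*

*(i) Each of them has an $\varepsilon$-information state of size at most $C_n\Phi$.*

*(ii) In one of them, which has finite ambiguity sets and no private signals, every $\varepsilon$-optimal controller has at least $c_n\Phi$ bits.*

The three terms correspond to never compressing, compressing periodically, and compressing in every period. If $\varepsilon\le D(\kappa T)^{-2/(n-1)}$, then $\Phi=\kappa T$. At that accuracy, no summary improves on the full history by more than a constant factor in the worst case.

The lower bound has a simple mechanism. Although there are only $n$ states, nature can privately steer her *belief* to one of many points, and so mark one of the DM's past observations. Later she tests his recall of that observation. A scoring rule makes it unprofitable for her to test any other. The DM does not know which observation was marked, so he must remember many of them.

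Under discounting, the size can be made independent of the horizon.

**Corollary 1 (Time-Invariant Size under Discounting).** *Suppose nature is monitoring and $u_t=\beta^{t-1}r_t$, where $0<\beta<1$ and $0\le r_t\le1$. For every $\varepsilon>0$ there is an $\varepsilon$-information state of size at most*
$$K_n\big((1-\beta)^2\varepsilon\big)^{-(n-1)/2},$$
*whatever the horizon and the action, observation, and ambiguity sets. For fixed $n$ and $\beta$, the worst-case size over this class is of exact order $\varepsilon^{-(n-1)/2}$ as $\varepsilon\to0$.*

### 6.2. Terminal Rewards and Fixed Accuracy

The construction for Theorem 3(ii) accumulates small losses through utilities that depend on nature's move. In Rasouli and Saghafian (2018), utilities depend only on the state and the action. The next result shows that polynomial growth persists under that restriction, even when total utility is bounded by one.

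**Theorem 4 (No Time-Invariant Size without Discounting).** *Fix $n\ge4$ and $0<\varepsilon<1/2$. There is $c>0$ such that, for every sufficiently large $T$, some RPOMDP with a monitoring nature and horizon $T$ has the following properties.*

*(i) It has $n$ states, two actions, three observations, at most two moves of nature per period, and no private signals. Its only utility is $u_T(s_T,a_T)\in\{0,1\}$.*

*(ii) Every $\varepsilon$-optimal controller has at least $c\,T^{(n-3)/(n+1)}$ bits.*

Such models have span at most one. By Theorems 3(i) and 4, their worst-case exponent of $T$ lies between $1-4/(n+1)$ and $1-2/(n+1)$. We do not close this gap.

**Remark 2 (Less Informed Nature).** In both lower-bound proofs, nature defeats small controllers by randomizing over move sequences fixed in advance. Reducing her information leaves these sequences available and cannot reduce $V^*$. Theorems 3(ii) and 4 therefore also hold for a less informed nature, including the absolutely imperfect nature of Rasouli and Saghafian (2018), who observes only her own moves.

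## 7. Conclusions

Against a monitoring nature, the DM can act optimally by carrying a guarantee for every belief that nature might hold. Compressing these guarantees periodically yields near-optimal information states of the smallest possible worst-case size, up to factors depending only on the number of states.

Three questions remain open here. The first is the exact exponent for the terminal-reward class of Section 6.2. The second is a matching upper bound when nature does not see the DM's history. The third concerns computation: our compression starts from an optimal policy, and we make no claim that the compressed policy can be found efficiently.

## Appendix: Proofs

Throughout, $d=n-1$.

### A.1. Proof of Theorem 1

A continuation policy $\psi$ of a monitoring nature consists of a first move $\gamma$ and an arbitrary continuation $\psi_{ayz}$ for each $(a,y,z)$. Conditioning on the events of period $t$ gives
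$$\pi\cdot\alpha_t^{\sigma,\psi}=\sum_a\lambda(a)\Big\{\pi\cdot u_t(\cdot,a,\gamma)+\sum_{y,z}\big(\pi M_t^{a\gamma yz}\big)\cdot\alpha_{t+1}^{\sigma_{ay},\psi_{ayz}}\Big\}.$$
Each $\psi_{ayz}$ occurs in exactly one term of this finite sum. For fixed $\gamma$, the infima over these continuations can therefore be taken term by term. Taking the infimum over $\gamma$ gives the recursion in (i). The rest of (i) follows by backward induction.

For (ii), the recursion and backward induction show that the stated policy, started from $\theta_t=G$, has guarantee function $G$. Its worst-case utility is therefore $\theta_1(\pi_1)=V^*$. Only finitely many values of $\theta_t$ are reachable. ∎

### A.2. Proof of Theorem 2

We use the following theorem of Bronshtein (1976); see also Guntuboyina and Sen (2013).

> For every $d\ge1$ there is $\bar K_d$ such that, for all $r>0$, the convex $1$-Lipschitz functions from $[0,1]^d$ to $[-1,1]$ can be covered by at most $2^{\bar K_dr^{-d/2}}$ supremum-norm balls of radius $r$.

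The theorem is usually stated for small $r$. Enlarging $\bar K_d$ extends it to all $r$, since one ball suffices for $r\ge1$.

**Representatives.** Fix an optimal policy $\sigma^*$. For $h\in\mathbf H_t$, let $\sigma_h$ be its continuation after $h$, and write $G_t^h=G_t^{\sigma_h}$. For $x\in[0,1]^d$, define
$$g_h(x)=\inf_\psi\Big\{\alpha_t^{\sigma_h,\psi}(n)+\sum_{s=1}^d x_s\big(\alpha_t^{\sigma_h,\psi}(s)-\alpha_t^{\sigma_h,\psi}(n)\big)\Big\}.$$
For $\pi\in\Delta(\mathbf S)$, the value $G_t^h(\pi)$ is $g_h$ evaluated at the first $d$ coordinates of $\pi$. Every coefficient of $x_s$ has absolute value at most $D_t$. Hence $(g_h(0)-g_h)/(dD_t)$ is convex, $1$-Lipschitz, and bounded by one in absolute value.

Apply the covering theorem with $r=\rho/(2d)$, and put $K_n=\bar K_d(2d)^{d/2}$. This partitions $\mathbf H_t$ into at most $2^{K_n\rho^{-d/2}}$ classes. Within a class, the functions $g_h-g_h(0)$ differ uniformly by at most $\rho D_t$.

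In each class, choose a history with the largest $g_h(0)$. Let $\operatorname{rep}_t(h)$ be the history chosen in the class of $h$. Then $g_{\operatorname{rep}_t(h)}\ge g_h-\rho D_t$, and homogeneity gives
$$G_t^{\operatorname{rep}_t(h)}(\pi)\ge G_t^h(\pi)-\rho D_t\|\pi\|_1\qquad(\pi\in\mathbb R^n_+).\tag{2}$$

**The information state.** Call the times $1+jL\le T$, $j\ge1$, *checkpoints*. Let $\theta_1$ be the empty history, draw $a_t\sim\sigma^*(\theta_t)$, and set
$$\theta_{t+1}=\begin{cases}\operatorname{rep}_{t+1}(\theta_t,a_t,y_t)&\text{if }t+1\text{ is a checkpoint},\\(\theta_t,a_t,y_t)&\text{otherwise.}\end{cases}$$
Every reachable $\theta_t$ is a representative, or the empty history, followed by at most $L-1$ action-observation pairs. This gives the size bound.

**The loss.** Let $\hat G_t^\theta$ be the guarantee function of this policy started from $\theta_t=\theta$. Let $\varepsilon_t$ be the sum of $\rho D_\tau$ over checkpoints $\tau>t$. We claim that
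$$\hat G_t^\theta(\pi)\ge G_t^\theta(\pi)-\varepsilon_t\|\pi\|_1\qquad(\theta\in\mathbf H_t,\ \pi\in\mathbb R_+^n).\tag{3}$$
At time $T+1$ both sides vanish. Suppose (3) holds at $t+1$, and let $\theta'$ be the update of $\theta$ after $(a,y)$. Using (2) when $t+1$ is a checkpoint, we obtain
$$\hat G_{t+1}^{\theta'}(\pi)\ge G_{t+1}^{(\theta,a,y)}(\pi)-\varepsilon_t\|\pi\|_1.$$
By Theorem 1(i), both $\hat G_t^\theta$ and $G_t^\theta$ are given by (1) with $\lambda=\sigma^*(\theta)$. Since $\sum_{y,z}\|\pi M_t^{a\gamma yz}\|_1=\|\pi\|_1$ for all $a$ and $\gamma$, inequality (3) follows at time $t$. At $t=1$ it gives a worst-case utility of at least $V^*-\varepsilon_1$. ∎

### A.3. Proof of Theorem 3(i)

The full history has size at most $\kappa T$. Theorem 2 with $D_t=D$ and $\rho=L/Q$ gives loss at most $\rho DT/L=\varepsilon$ and size at most
$$K_n(Q/L)^{d/2}+(L-1)\kappa.$$
For $L=1$, this is $K_nQ^{d/2}$.

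Next, let $L_0=(Q^{d/2}/\kappa)^{2/(d+2)}$, so that
$$(Q/L_0)^{d/2}=\kappa L_0=(\kappa Q)^{d/(d+2)}.$$
For $L=\lceil L_0\rceil$, the size is at most $(K_n+1)(\kappa Q)^{d/(d+2)}$. The best of the three constructions has size at most $(K_n+1)\Phi$. ∎

### A.4. Preliminaries for the Lower Bounds

A *sign* is an element of $\{-1,1\}$.

**Lemma 1 (Limited Recall).** *Let $X=(X_1,\dots,X_k)$ consist of independent fair signs, and let $W_0$ be a discrete random variable independent of $X$. If $W$ takes at most $2^m$ values, then*
$$\sum_{i=1}^kE\big[(E[X_i\mid W_0,W])^2\big]\le2m.$$

*Proof.* Measure mutual information $\mathcal I$ in nats. Independence and subadditivity of entropy give
$$m\ln2\ge\mathcal I(X;W\mid W_0)\ge\sum_i\mathcal I(X_i;W\mid W_0).$$
By Pinsker's inequality, a sign of mean $\mu$ has relative entropy at least $\mu^2/2$ with respect to a fair sign. The $i$th summand is thus at least $\frac12E[(E[X_i\mid W_0,W])^2]$. ∎

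We represent distributions geometrically. Given $j+1$ states, let $\phi$ map them bijectively to the origin and the unit coordinate vectors of $\mathbb R^j$. Identify a distribution with its mean $p=E\phi(s)$. Distributions then correspond exactly to the points of
$$\mathbf P_j=\Big\{p\in\mathbb R_+^j:\sum_ip_i\le1\Big\}.$$

In both proofs below, we bound a controller's expected utility against a fixed random choice of nature's move sequence. This also bounds its worst-case utility. The bounds hold for each value of the seed, so we may take the controller to be deterministic.

### A.5. Proof of Theorem 3(ii)

Let $w=\lfloor\kappa/2\rfloor$ and $\mathbf A=\mathbf Y=\{-1,1\}^w$. Fix an integer $k$ with $1\le k\le w\lfloor(T-1)/2\rfloor$, to be chosen later. Split $\{1,\dots,k\}$ into $J=\lceil k/w\rceil$ groups of size at most $w$. Note that $2J+1\le T$.

**Step 1: The beliefs.** Put $N=2\lceil(k+1)^{1/d}\rceil\le8k^{1/d}$ and $h=1/(dN)$. The grid $h\{0,\dots,N-1\}^d$ lies in $\mathbf P_d$. Since $N$ is even, it splits into $N^d/2\ge k+1$ adjacent pairs. Select $k$ pairs $\{p(i,1),p(i,-1)\}$ and one further grid point $o$. Put
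$$\eta=h^2\ge(8d)^{-2}k^{-2/d}.\tag{4}$$
Distinct selected points have squared distance at least $\eta$, with equality within each pair.

**Step 2: The model.** The initial distribution is $o$. An *operation* $(q,p,b)$, performed in state $s$, pays the DM
$$|q|^2-2\langle q,\phi(s)\rangle+|p|^2-b\tag{5}$$
and draws the next state afresh from $p$. If nature instead *waits*, the payment is zero and the state is unchanged.

There are $R=\lfloor T/(2J+1)\rfloor$ episodes, followed by idle periods with zero utility. Each episode has three phases.

1. *Writing ($J$ periods).* In the $j$th period, the observation displays fresh independent fair signs $X_i$ for the indices in group $j$. Nature waits or chooses an index $i$ in that group. Choosing $i$ performs $(o,p(i,X_i),0)$.
2. *Reading ($J$ periods).* In the $j$th period, the DM's action specifies signs $\hat X_i$ for the indices in group $j$. Nature waits or chooses an index $i$ in that group. Choosing $i$ performs $(p(i,-\hat X_i),o,\eta)$.
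3. *Closing (one period).* The operation $(o,o,0)$ is performed.

All other observation coordinates are constant. In a writing period, nature moves before that period's signs are drawn. We define $u_t$ as the average of (5) over those signs, which changes no expected total.

Under any continuation policies, the process of actions, moves, and observations does not depend on the starting state. That state affects only the first operation, through a term $-2\langle q,\phi(s)\rangle\in[-2,0]$. The span is therefore at most $2$.

**Step 3: The total utility.** Let $p_t$ be the point from which the state was most recently drawn before period $t$, with $p_1=o$. Actions, moves, and observations are independent of the randomness used to draw states. Conditional on all of them, $s_t$ has distribution $p_t$. An operation $(q_t,p_{t+1},b_t)$ in period $t$ thus has conditional mean payment
$$|p_t-q_t|^2-b_t+|p_{t+1}|^2-|p_t|^2.$$
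Every episode begins and ends at $o$, so the last two terms telescope. Hence
$$E\sum_tu_t=E\sum_{\text{operations}}\big(|p_t-q_t|^2-b_t\big).\tag{6}$$

**Step 4: Perfect recall secures zero.** Suppose the DM always answers $\hat X_i=X_i$. At a reading operation, $p_t$ is either $o$ or a point $p(j,X_j)$ of the current episode, while $q_t=p(i,-X_i)$. These points are distinct, so the corresponding term in (6) is nonnegative. All other operations have $b_t=0$. This holds for every policy of nature, and therefore $V^*\ge0$.

**Step 5: Small controllers lose.** Consider an $m$-bit controller with $m\le k/8$. For each episode, nature draws an independent uniform index $I\in\{1,\dots,k\}$. She chooses $I$ once while writing and once while reading, and otherwise waits.

The writing and closing terms in (6) vanish. The reading term is
$$|p(I,X_I)-p(I,-\hat X_I)|^2-\eta=-\eta\,\mathbf 1\{\hat X_I\ne X_I\}.$$
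Let $W$ be the memory at the start of the reading phase. Observations in that phase are constant, so every $\hat X_i$ is a function of $W$. Also, $I$ is independent of $(X,W)$. Lemma 1 with constant $W_0$, together with the Cauchy–Schwarz inequality, gives
$$E[\hat X_IX_I]\le\frac1k\sum_iE\big|E[X_i\mid W]\big|\le\sqrt{2m/k}\le\frac12.$$
The answer is therefore wrong with probability at least $1/4$. The controller earns at most $-R\eta/4$ in expectation.

**Step 6: The parameters.** Multiply all utilities by $D/2$, so that the span is at most $D$. We have $R\ge T/(6J)$ and $J\le2\max\{1,k/w\}$. By (4), every controller with $m\le k/8$ loses at least
$$\frac{DR\eta}{8}\ge c_0DT\min\big\{k^{-2/d},\ wk^{-(d+2)/d}\big\},\qquad c_0=\frac1{6144\,d^2}.\tag{7}$$
Set $Q_n=2/c_0$. Let $k$ be the largest integer satisfying
$$k\le w\lfloor(T-1)/2\rfloor,\qquad k<(c_0Q)^{d/2},\qquad k<(c_0wQ)^{d/(d+2)}.$$
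Then $k\ge1$, and the loss in (7) exceeds $\varepsilon$. By maximality, $2k\ge k+1$ is at least the smallest of the three right-hand sides. Since $w\ge\kappa/3$ and $\lfloor(T-1)/2\rfloor\ge T/4$, we have $k/8\ge c_n\Phi$ for some $c_n>0$ depending only on $n$. Every $\varepsilon$-optimal controller has more than $k/8$ bits. ∎

### A.6. Proof of Corollary 1

For the upper bound, apply Theorem 2 with $D_t=\beta^{t-1}/(1-\beta)$, $L=1$, and $\rho=(1-\beta)^2\varepsilon$.

For the lower bound, use the model of Section A.5 with $T=3$. Before the scaling in Step 6, its utilities $u_t$ lie in $[-3,3]$. Put $r_t=\frac12+\beta^{3-t}u_t/6\in[0,1]$. Then $\beta^{t-1}r_t$ equals $\beta^2u_t/6$ plus a constant. Up to additive constants, this is the scaled model with $D=\beta^2/3$, so $Q=\beta^2/\varepsilon$. For small $\varepsilon$ and sufficiently large $\kappa$, we have $Q\ge Q_n$ and $\Phi=Q^{d/2}$. Step 6 then gives the claim. ∎

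### A.7. Proof of Theorem 4

We replace the payments of Section A.5 with slightly biased observations. Their biases carry information about a hidden bit, which the DM must guess at the end.

**Step 1: The beliefs.** There is one *dormant* state and $n-1$ *live* states. Distributions on the live states are points of $\mathbf P_{n-2}$. Fix a sphere inside this simplex, with center $v$ and radius $0<r\le1/8$. Its dimension is $n-3\ge1$.

There is a constant $c'\in(0,r]$, depending only on $n$, such that for every $k\ge1$ the sphere contains $k+1$ points at mutual distance at least $3h$, where $h=c'k^{-1/(n-3)}$. To see this, lift a cubic grid from an equatorial ball to a hemisphere, which does not decrease distances.

Call these points $o,p(1,1),\dots,p(k,1)$. Choose $p(i,-1)$ on the sphere at distance exactly $h$ from $p(i,1)$, and put $\eta=h^2$. As before, distinct selected points have squared distance at least $\eta$, with equality within each pair.

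**Step 2: The model.** Actions are signs, and observations lie in $\{-1,0,1\}$. With probability $1/2$ the system starts dormant and stays dormant. Otherwise it starts from $o$ and stays among the live states.

A *test* $(q,b)$, with $q$ on the sphere and $b\in\{0,\eta/2\}$, produces a sign as the observation. In the dormant state the sign is fair. In a live state $s$ its mean is
$$2r^2-2\langle q-v,\phi(s)-v\rangle-b.$$
This is a valid mean, since its absolute value is at most $2r^2+2\sqrt2\,r+\eta/2<1$. After a test, a live state is drawn afresh from $o$. If the live state has distribution $p$ on the sphere, the mean of the sign is
$$|p-q|^2-b.\tag{8}$$

Put $\zeta=(1/2-\varepsilon)/2$ and $R=\lceil32\eta^{-2}\ln(1/\zeta)\rceil$. There are $R$ episodes, each with three phases.

1. *Writing ($k$ periods).* The $i$th observation is a fresh fair sign $X_i$. Nature either waits or *stores*. Storing draws a live state afresh from $p(i,X_i)$. It is compulsory for $i=1$.
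2. *Reading ($k$ periods).* The DM's $i$th action is $\hat X_i$. Nature either waits, producing observation $0$, or performs the test $(p(i,-\hat X_i),\eta/2)$.
3. *Closing (one period).* The test $(o,0)$ is performed.

Waiting leaves the state unchanged. The episodes are followed by idle periods with observation $0$. In period $T$, the DM guesses whether the state is live and earns one if he is right.

The construction needs $R(2k+1)+1\le Ck^{(n+1)/(n-3)}$ periods, where $C$ depends only on $n$ and $\varepsilon$. For large $T$, take
$$k=\big\lfloor(T/C)^{(n-3)/(n+1)}\big\rfloor.\tag{9}$$

**Step 3: Perfect recall secures $1-\zeta$.** Let the DM answer $\hat X_i=X_i$, and fix any policy of nature. Let $Z_j$ be the outcome of the first test in episode $j$. Such a test exists because of the closing period.

Condition on the system being live. Between the last store and the first test, no observation depends on which live state was drawn. Given all earlier observations and all actions and moves up to that test, the state therefore has distribution $p(l,X_l)$, where $l$ is the index of the last store.

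The test uses either $q=p(i,-X_i)$ or $q=o$. Both differ from $p(l,X_l)$. By (8),
$$E[Z_j\mid Z_1,\dots,Z_{j-1},\text{ live}]\ge\eta/2.$$
In the dormant state, the corresponding conditional mean is zero.

Let the DM guess "live" exactly when $\sum_jZ_j\ge R\eta/4$. By the Azuma–Hoeffding inequality, his error probability in either case is at most $\exp(-R\eta^2/32)\le\zeta$. Thus $V^*\ge1-\zeta$.

**Step 4: Small controllers learn little.** Consider an $m$-bit controller. For each episode, nature draws an independent uniform index $I\in\{1,\dots,k\}$. She stores in writing period $I$, tests in reading period $I$, and otherwise waits whenever permitted.

Let $\mathbb P_1$ and $\mathbb P_0$ be the laws of the process conditional on the system being live and dormant, respectively. Let $\Lambda_j$ be the relative entropy of the memory after episode $j$ under $\mathbb P_1$ with respect to its law under $\mathbb P_0$. Then $\Lambda_0=0$.

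Fix an episode $j$. Let $W_0$ and $W$ be the memory before and after its writing phase. Let $Z$ and $Z'$ be the outcomes of its reading and closing tests. We use four facts.

- Under both laws, $X$ and $I$ are uniform and independent of each other and of $W_0$, and $W$ is the same function of $(W_0,X)$. Hence $(W,I)$ has the same conditional law given $W_0$.
- All reading observations before period $I$ are zero. Hence $\hat X_I$ is a function of $(W,I)$.
- Under both laws, $Z'$ is fair given $(W_0,W,I,Z)$. Under $\mathbb P_1$ this follows from (8), because the state has been redrawn from $o$.
- The memory at the end of the episode is a function of $(W,I,Z,Z')$.

Under $\mathbb P_0$, the sign $Z$ is fair given $(W_0,W,I)$. Under $\mathbb P_1$, equation (8) gives
$$E_1[Z\mid W_0,X,I]=|p(I,X_I)-p(I,-\hat X_I)|^2-\frac\eta2=\frac\eta2\hat X_IX_I.$$
Consequently,
$$E_1[Z\mid W_0,W,I=i]=\frac\eta2\,\hat X_i\,E_1[X_i\mid W_0,W].$$

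A sign of mean $\mu$ has relative entropy at most $\ln(1+\mu^2)\le\mu^2$ with respect to a fair sign. Data processing, the chain rule applied to $(W_0,W,I,Z,Z')$, and Lemma 1 now yield
$$\Lambda_j\le\Lambda_{j-1}+\frac{\eta^2}{4k}\sum_{i=1}^kE_1\big[(E_1[X_i\mid W_0,W])^2\big]\le\Lambda_{j-1}+\frac{\eta^2m}{2k}.$$

Put $C_\varepsilon=32\ln(1/\zeta)+1$, so that $R\eta^2\le C_\varepsilon$. If $m\le\zeta^2k/C_\varepsilon$, then $\Lambda_R\le\zeta^2/2$. By Pinsker's inequality, the two laws of the memory after the last episode are within $\zeta/2$ in total variation.

The final guess is a function of that memory, so it is correct with probability at most $1/2+\zeta/4$. The controller therefore loses at least
$$\frac12-\frac{5\zeta}4>\frac12-2\zeta=\varepsilon.$$
Every $\varepsilon$-optimal controller thus has more than $\zeta^2k/C_\varepsilon$ bits, and (9) completes the proof. ∎
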